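# The distribution of the vote in aggregation with exponential weights, and its critical temperature under low noise condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tilde f_n$ be the average of $M$ classifiers with weights proportional to $\exp(-\lambda nR_n)$, where $R_n$ is the empirical risk. We show that the law of $Y\tilde f_n(X)$, averaged over the sample, is governed by two numbers. For every distribution and every fixed $|t|<1$,
$$\mathbb P\big(Y\tilde f_n(X)\le t\big)=G+D\log\frac{1+t}{1-t}+O\big(\lambda D+\varepsilon\log(1+D/\varepsilon)\big),\qquad \varepsilon=\frac{\log M}{\lambda^2n}.$$
Here $G$ is the risk of a rule drawn from the weights, and $2D$ is the probability that two such rules disagree. The remainder is $o(D)$ when $\lambda\to0$ and $D/\varepsilon\to\infty$. A version holds for general priors.

Under the margin assumption with parameter $1\le\kappa<\infty$, we deduce an oracle inequality in expectation for $\operatorname{sign}(\tilde f_n)$, with leading constant $1$, at every temperature. A lower bound matches it up to a logarithm in one term, provided the margin constant is at least $6$. When $\log M=o(n)$, the sign attains the optimal rate of aggregation if and only if $\lambda\gtrsim(\log M/n)^{(\kappa-1)/(4\kappa-2)}$.

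## 1 Introduction

Let $Z=(X,Y)$ have distribution $P$ on $\mathcal X\times\{-1,1\}$, and let $Z_1,\dots,Z_n$ be independent copies of $Z$ with empirical measure $P_n$. A prediction rule $f:\mathcal X\to\{-1,1\}$ has loss $\ell_f(x,y)=\mathbf 1\{f(x)\ne y\}$, risk $R(f)=P\ell_f$ and empirical risk $R_n(f)=P_n\ell_f$. We write $\eta(x)=\mathbb P(Y=1|X=x)$, $f^*=\operatorname{sign}(2\eta-1)$ and $R^*=R(f^*)$, with $\operatorname{sign}(0)=1$. The low noise condition of Tsybakov [17] is the following.

**(MA) Margin assumption.** *$P$ satisfies MA($\kappa$), $1\le\kappa<\infty$, with constant $c_0$ if $\mathbb E|f(X)-f^*(X)|\le c_0(R(f)-R^*)^{1/\kappa}$ for every prediction rule $f$.*

Taking $f=-f^*$ shows that necessarily $c_0\ge2$.

Given a list $\mathcal F$ of at most $M$ rules, put $\Delta=\min_{f\in\mathcal F}R(f)-R^*$ and
$$\gamma(\Delta)=\sqrt{\frac{\Delta^{1/\kappa}\log M}{n}}+\Big(\frac{\log M}{n}\Big)^{\frac{\kappa}{2\kappa-1}}.$$
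Lecué [14, Theorems 3 and 4] showed that $\gamma$ is the optimal rate of aggregation, and that empirical risk minimization (ERM) has expected excess risk at most $\Delta+C\gamma(\Delta)$.

The aggregate with exponential weights, for a prior $\rho$ on $\mathcal F$ and an inverse temperature $\lambda>0$, is given by
$$w(df)\propto e^{-\lambda nR_n(f)}\rho(df),\qquad \tilde f_n=\int f\,w(df).$$
It classifies by the weighted vote $\hat f_n=\operatorname{sign}(\tilde f_n)$. For the uniform prior and $\lambda=2$, Lecué [13] proved that, for every $a>0$,
$$\mathbb ER(\hat f_n)-R^*\le 2(1+a)\Delta+C(a)(\log M/n)^{\kappa/(2\kappa-1)}.\tag{1}$$
Because of the leading constant, the vote is called only "almost" optimal in [14]. Lecué also suggested that the opinions of the other rules correct an overfitted empirical minimizer, and he asked why aggregation is often more efficient than ERM. Both matters depend on how the weights are split at a new point, which is the subject of this paper.

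For strongly convex losses the benefit of averaging is understood [10, 12]. For the misclassification loss, Freund, Mansour and Schapire [5] studied the same vote at high temperature. They obtained a factor $2$ and gave an example where it is attained. The PAC-Bayesian bounds of [6, 15] improve on this factor by using the second moment of $Y\tilde f_n(X)$. They hold for arbitrary weights, and so do not identify the law of this variable. With unfavorable infinite priors, exponential weights can be inconsistent [8, 21].

We prove the following results.

1. We determine the distribution of $Y\tilde f_n(X)$ on compact subsets of $(-1,1)$, up to an explicit remainder, for arbitrary $P$ and $\rho$. Its shape depends on neither of them.
2. Under MA($\kappa$), we bound the worst-case expected regret of the vote from above and below, as a function of $n$, $M$, $\lambda$ and $\Delta$. The bounds match up to a logarithm in one term.
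3. We find, up to constant factors, the highest temperature at which the vote attains the rate $\gamma$.

Several of our tools are known. Sampling a committee from a convex combination goes back to [16], and bounding generalization by mutual information is done in [19]. We use the entropic proof of Chang's inequality [11]. Our concavity argument is a discrete substitute for a consequence of the Brascamp–Lieb inequality [4]. The resulting relations between independent draws from $w$ resemble the Ghirlanda–Guerra identities [7].

Section 2 describes the distribution of the vote, and Section 3 contains the oracle inequality and the lower bounds. All proofs are in Section 4.

## 2 Distribution of the Vote

In this section $\mathcal F$ is any measurable family of rules, with $\ell_f(z)$ jointly measurable, and no margin assumption is made. The weight of the rules that err at $z=(x,y)$ is
$$p(z)=\int\ell_f(z)\,w(df)=\frac{1-y\tilde f_n(x)}2 .$$
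Put $q=1-p$, $\bar\lambda=1-e^{-\lambda}$ and
$$G=\mathbb E\,p(Z),\qquad D=\mathbb E\,pq(Z),\qquad I=\inf_Q\mathbb E\,\mathrm{KL}(w|Q),\qquad V=\mathbb E\operatorname{Var}_{f\sim w}R(f).$$
The infimum is over nonrandom probability measures $Q$, so $I$ is the mutual information between the sample and a draw from $w$.

To treat excess risks we weight the test point by a fixed measurable function $s:\mathcal X\times\{-1,1\}\to[0,1]$. Define a measure on $[0,1]$ by
$$\nu(B)=\mathbb E\big[s(Z)\,pq(Z)\,\mathbf 1\{p(Z)\in B\}\big],\qquad D_s=\nu([0,1])\le D.$$

**Theorem 1 (Distribution of the vote).** *Let $0<a\le1/2$, let $\varepsilon$ be a finite number with $\varepsilon\ge(1+I)/(\lambda^2n)+V/\lambda$, and put*
$$\mathcal E_s=\bar\lambda D+\varepsilon\log(1+D_s/\varepsilon).$$
*There is a constant $C$, depending only on $a$, such that for all $\theta\in[a,1-a]$,*
$$\big|\nu([0,\theta])-\theta D_s\big|\le C\mathcal E_s,\tag{2}$$
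$$\Big|\mathbb E\big[s(Z)\mathbf 1\{p(Z)\ge\theta\}\big]-\mathbb E\big[s(Z)p(Z)\big]-D_s\log\frac{1-\theta}{\theta}\Big|\le C\mathcal E_s.\tag{3}$$
*The same bounds hold with $[0,\theta)$ in (2) and $p(Z)>\theta$ in (3). If $\rho$ is uniform on at most $M$ rules, $M\ge3$, they also hold with $\varepsilon=\log M/(\lambda^2n)$.*

The formula in the abstract is (3) with $s=1$ and $\theta=(1-t)/2$. Up to the remainder, $p(Z)$ thus has density $D/(\theta(1-\theta))$ inside $(0,1)$, which is a multiple of Haldane's prior [9].

The coefficient $D$ measures overfitting. Let $w^+$ denote the weights built from $n+1$ observations. The next statement is an elementary form of a known relation (cf. [1, 18]).

**Proposition 1.** $\ \bar\lambda D\le G-\mathbb E\int R_{n+1}\,dw^+\le(e^\lambda-1)D.$

**Corollary 1.** *Consider any sequence of distributions, priors, sample sizes and temperatures along which $\lambda\to0$ and $D/\varepsilon\to\infty$.*

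1. *Given that two independent draws from $w$ disagree at $X$, the variable $Y\tilde f_n(X)$ converges in law to the uniform distribution on $[-1,1]$.*
2. *For fixed $0\le t_1<t_2<1$,* $\ \mathbb P\big(\hat f_n(X)\ne Y\,\big|\,t_1<|\tilde f_n(X)|\le t_2\big)\to1/2$.

For instance, suppose that the prior is uniform and that the middle term in Proposition 1 has its worst-case order $\sqrt{\log M/n}$. Then the corollary covers the whole range $\sqrt{\log M/n}\ll\lambda\ll1$. In this range a majority of about 90% is asymptotically wrong half of the time. Thus the size of a divided majority says nothing about whether it is right.

For two rules of equal risk, this behavior follows from the local limit theorem; compare the polarization of posterior probabilities in [20]. Theorem 1 shows that it persists whatever the geometry of $\mathcal F$. Since $\log M$ enters $\varepsilon$ linearly, it may be a power of $n$, as it is for the nets used in [13].

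## 3 Oracle Inequality and Critical Temperature

Here $\rho$ is uniform on a list of at most $M$ rules, with $M\ge3$ and $\log M\le n$. We take $\varepsilon=\log M/(\lambda^2n)$.

**Theorem 2 (Oracle inequality).** *If $P$ satisfies MA($\kappa$), then for every $\lambda>0$,*
$$\big|\mathbb ER(\hat f_n)-R^*-\Delta\big|\le C\Big[\gamma(\Delta)+\frac{\log M}{\lambda n}+\varepsilon\log\Big(1+\frac\Delta\varepsilon\Big)\Big],$$
*where $C$ depends only on $\kappa$ and $c_0$.*

For $\lambda=2$ the right-hand side is $O(\gamma(\Delta))$, so the classifier in (1) is an optimal aggregate with leading constant $1$. The bound is two-sided, so it also limits what the vote can gain over the best rule.

In the rest of this section $\mathcal X$ is infinite and its points are measurable.

**Theorem 3 (Lower bound).** *Let $c_0\ge6$, $\lambda>0$ and $0\le\Delta_0\le1$. There exist a distribution satisfying MA($\kappa$) and a list of at most $M$ rules with $\Delta\le\Delta_0$ such that*
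$$\mathbb ER(\hat f_n)-R^*-\Delta\ge c\Big[\gamma(\Delta_0)+\min\Big(1,\frac{\log M}{\lambda n}\Big)+\min(\Delta_0,\varepsilon)\Big],$$
*where $c>0$ is absolute. Without the term $\gamma(\Delta_0)$, this holds for every $c_0\ge2$.*

When $\Delta_0>\varepsilon$, the last terms of the two theorems differ by a factor of order $\log(1+\Delta_0/\varepsilon)$. We do not know whether this factor is needed. It does not affect the critical temperature.

**Corollary 2 (Critical temperature).** *Fix $1\le\kappa<\infty$ and $c_0\ge2$. Let $M=M_n$ satisfy $\log M=o(n)$, let $\lambda=\lambda_n$, and put*
$$\lambda_*=\Big(\frac{\log M}{n}\Big)^{\frac{\kappa-1}{4\kappa-2}}.$$
*The following are equivalent.*

1. *There is a constant $C$ such that $\mathbb ER(\hat f_n)-R^*\le\Delta+C\gamma(\Delta)$ for all large $n$, all lists of at most $M$ rules and all $P$ satisfying MA($\kappa$).*
2. $\liminf_n\lambda/\lambda_*>0$.

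By (14) below, a single draw from $w$ attains the rate $\gamma$ as soon as $\lambda\ge\lambda_*^2$. Hence for $\lambda_*^2\le\lambda\ll\lambda_*$ the randomized rule is optimal and the vote is not.

Theorem 2 has no analogue with exponentially small failure probability. A similar phenomenon is known for progressive mixtures [3].

**Proposition 2.** *There exist a noiseless distribution and three rules with $\Delta=1/4$ such that, for all $n$ and $\lambda$,*
$$\mathbb P\big(R(\hat f_n)-R^*=2\Delta\big)\ge\frac1{2\sqrt n}.$$
*On the same problem, every ERM has excess risk $\Delta$ with probability at least $1-2(3/4)^n$.*

## 4 Proofs

Let $Z_{n+1}$ be one more observation, and let $p^+,q^+$ correspond to $w^+$. Since $w^+\propto(1-\bar\lambda\ell(Z_{n+1}))w$,
$$p^+(z)-p(z)=-\frac{\bar\lambda\operatorname{Cov}_w(\ell(z),\ell(Z_{n+1}))}{1-\bar\lambda p(Z_{n+1})}.\tag{4}$$
The covariance has modulus at most $pq(z)$, and it equals $pq(z)$ at $z=Z_{n+1}$.

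**Proof of Proposition 1.** Take expectations in (4) at $z=Z_{n+1}$. By exchangeability, $\mathbb Ep^+(Z_{n+1})=\mathbb E\int R_{n+1}\,dw^+$. ∎

To prove Theorem 1 we study, for $\Psi:[0,1]\to\mathbb R$, the difference between training and test averages
$$\Gamma(\Psi)=\mathbb E\,(P_{n+1}-P)\big(s\,\Psi(p^+)\big).$$
We show that it is small for suitable $\Psi$ vanishing at $0$ and $1$, and that it is close to $-\lambda\int\Psi'd\nu$. Together these facts force $\nu$ to be nearly uniform. Put
$$b_{k,j}(t)=\binom kjt^j(1-t)^{k-j},\qquad U_{k,j}(t)=t(1-t)\,b_{k-1,j}(t),\qquad d_{k,j}=\Gamma(U_{k,j}),$$
so that $d_{k,-1}=d_{k,k}=0$. In the three lemmas we assume $\lambda\le1$ and $\varepsilon\ge(1+I)/(\lambda^2n)+V/\lambda$. Until the end of the proof of Theorem 1, constants depend at most on $a$.

**Lemma 1.** *Let $1\le k\le\lambda^{-2}$, $-1\le i<j\le k$ and $\beta=\sum_{i<l\le j}b_{k,l}$. Then*
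$$d_{k,j}-d_{k,i}\le C\lambda\varepsilon+C\lambda^3k\,\min\Big\{D,\ \mathbb E\big[s(Z)\sqrt{\beta(p(Z))}\big]\Big\}.$$

*Proof.* Attach to each observation an independent uniform mark $u$, ignored by the rules, and replace $s(z)$ by $\mathbf 1\{u\le s(z)\}$. No quantity in the statement changes, so we may assume that $s$ is an indicator.

Given the $n+1$ observations, draw $F=(F_1,\dots,F_k)$ from $(w^+)^{\otimes k}$. Put
$$\hat p=\frac1k\sum_l\ell_{F_l},\qquad h=p^+-\hat p,\qquad S=\{z:s(z)=1,\ i<k\hat p(z)\le j\},\qquad P_S=P(\cdot\,|S).$$
The set $S$ depends only on $F$. When $P(S)=0$ it almost surely contains no observation, and all terms involving it are read as zero. The identity $\sum_{l\le j}(t-l/k)b_{k,l}(t)=U_{k,j}(t)$ gives
$$d_{k,j}-d_{k,i}=\mathbb E(P_{n+1}-P)(\mathbf 1_Sh)=T_1+T_2,$$
where
$$T_1=\mathbb E\big[P_{n+1}(\mathbf 1_Sh)-P_{n+1}(S)P_Sh\big],\qquad T_2=\mathbb E\big[(P_{n+1}-P)(S)\,P_Sh\big].$$

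*Step 1: preliminary estimates.* For a finite measure $\omega$ let $w_\omega\propto e^{-\lambda\omega(\ell_f)}\rho$, and let $p_\omega$ be the corresponding weight of errors. Put $W(\omega)=\prod_l\frac{dw_\omega}{d\rho}(F_l)$. The function $\log W$ is concave, and its derivative in the direction $\delta_z$ is $\lambda k(p_\omega(z)-\hat p(z))$.

Take $\omega=\sum_{t\le n+1}\delta_{Z_t}$ and define
$$r_t(z)=\frac{W(\omega-\delta_{Z_t}+\delta_z)}{W(\omega-\delta_{Z_t})},\qquad v=p^+q^++\big(e^{\sqrt k|h|}-1\big)^2 .$$
Adding or removing a mass at most $1$ changes the log-odds of $p_\omega(z)$ by at most $\lambda$. Integrating the derivative of $\log W$, we get
$$|\log r_t-\lambda kh|\le C\lambda^2k\,p^+q^+,\qquad |r_t-1-\lambda kh|\le C\lambda^2k\,v.\tag{5}$$
The second bound follows from the first, using $\lambda\sqrt k\le1$ and $x^2e^x\le(e^x-1)^2$.

For any $Q$ we have $\mathrm{KL}(w^+|Q)\le\lambda+e^\lambda(\mathrm{KL}(w|Q)+1)$, because $dw^+/dw\le e^\lambda$. Let $\mathbb Q$ be the law under which $F\sim Q^{\otimes k}$ is independent of the observations. For a nearly optimal $Q$,
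$$\mathrm{KL}(\mathbb P|\mathbb Q)\le Ck(1+I)\le C\lambda^2kn\varepsilon.\tag{6}$$

We shall prove that $\lambda kT_1$ and $\lambda kT_2$ are both at most
$$C\lambda^2k\varepsilon+C\lambda^4k^2\mathcal M,\qquad \mathcal M=\mathbb E\Big[P(\mathbf 1_Sv^2)+\mathbf 1_S(Z_{n+1})\big(v^2(Z_{n+1})+P_Sv^2+Pv^2\big)\Big].\tag{7}$$

*Step 2: the term $T_1$.* Let $\mathcal T=\{t:Z_t\in S\}$. For each $t\in\mathcal T$ draw independently $Z_t'\sim P_S$ and a fair sign $\sigma_t$. Set $Z_t^{(\sigma_t)}=Z_t$ and $Z_t^{(-\sigma_t)}=Z_t'$. Let $\mathcal G$ be generated by $F$, $\mathcal T$, the observations outside $S$ and the pairs $(Z_t^{(1)},Z_t^{(-1)})$.

Given $\mathcal G$, the vector $\sigma$ is uniform under $\mathbb Q$. Under $\mathbb P$ its law is proportional to $W(\omega)$, and $\omega$ is an affine function of $\sigma$. Hence $\log W$ extends to a concave function on $[-1,1]^{\mathcal T}$, whose gradient at $\sigma$ is
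$$g_t=\frac{\lambda k}2\big(h(Z_t^{(1)})-h(Z_t^{(-1)})\big).$$
Concavity gives $\langle\sigma-\sigma',g(\sigma)-g(\sigma')\rangle\le0$. Apply this to two conditionally independent copies, and denote conditional expectations given $\mathcal G$ by a bar. We obtain
$$\lambda k(n+1)T_1=2\,\mathbb E\langle\sigma,g\rangle\le2\,\mathbb E\langle\bar\sigma,\bar g\rangle .$$

By the chain rule, superadditivity of relative entropy with respect to a product measure, and Pinsker's inequality,
$$\mathbb E\sum_{t\in\mathcal T}\bar\sigma_t^2\le2\,\mathrm{KL}(\mathbb P|\mathbb Q).$$
Given $\mathcal G$ and the other signs, $\sigma_t$ has mean $\tanh\big(\frac12\log[r_t(Z_t^{(1)})/r_t(Z_t^{(-1)})]\big)$. Since $|\tanh x-x|\le x^2$ and $kh^2\le v$, (5) yields
$$|\bar g_t-\bar\sigma_t|\le C\lambda^2k\,\mathbb E[v(Z_t)+v(Z_t')\,|\,\mathcal G].$$
Therefore
$$\bar\sigma_t\bar g_t\le2\bar\sigma_t^2+C\lambda^4k^2\,\mathbb E[v^2(Z_t)+v^2(Z_t')\,|\,\mathcal G].$$
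Summing over $t$ and using (6) and exchangeability, we get the bound (7) for $\lambda kT_1$.

*Step 3: the term $T_2$.* Let $m=|\mathcal T|$, $\mu=(n+1)P(S)$ and
$$\zeta=\zeta(m)=\min(1,m/\mu-1),\qquad \Xi=(m-\mu)\zeta=\min\{|m-\mu|,(m-\mu)^2/\mu\}.$$
Bernstein's inequality gives $\mathbb E_{\mathbb Q}e^{\Xi/4}\le C$. By the variational formula for relative entropy and (6), $\mathbb E\,\Xi\le C\lambda^2kn\varepsilon$. We have
$$T_2=\mathbb E[\zeta P(\mathbf 1_Sh)]+\frac{\mathbb E[(m-2\mu)_+P_Sh]}{n+1}.$$
Since $(m-2\mu)_+\le\min(\Xi,m)$ and $\lambda k|P_Sh|\le1+\lambda^4k^2P_Sv^2$, the second term multiplied by $\lambda k$ is at most (7).

For the first term put $\zeta'=\zeta(m-\mathbf 1_S(Z_{n+1}))$, which is a function of $F,Z_1,\dots,Z_n$. The increment $\zeta(m)-\zeta(m-1)$ is at most $\min(2,1/\mu)$, and it vanishes for $m\ge2\mu+1$. By exchangeability,
$$\mathbb E|\zeta-\zeta'|=\mathbb E\Big[\frac m{n+1}\,|\zeta(m)-\zeta(m-1)|\Big]\le\frac Cn .$$
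As $1/n\le\lambda^2\varepsilon$, we may replace $\zeta$ by $\zeta'$. Moreover $(\mu+m)\zeta^2\le3\Xi$, so
$$\big|\mathbb E\,\zeta'(\mathbf 1_S(Z_{n+1})-P(S))\big|+\mathbb E\,\zeta'^2\big(\mathbf 1_S(Z_{n+1})+P(S)\big)\le C\lambda^2k\varepsilon.\tag{8}$$

Write $r=r_{n+1}$. Given $F,Z_1,\dots,Z_n$, the observation $Z_{n+1}$ has density $r/Pr$ with respect to $P$. Hence
$$\mathbb E\,\zeta'P(\mathbf 1_S(r-1))=\mathbb E\,\zeta'(\mathbf 1_S(Z_{n+1})-P(S))+\mathbb E\,\zeta'\mathbf 1_S(Z_{n+1})P(r-1).$$
On both sides replace $r-1$ by $\lambda kh$, with the error given in (5). Then use $xy\le x^2+y^2$ and (8). This gives
$$\lambda k\,\mathbb E\,\zeta'P(\mathbf 1_Sh)\le C\lambda^2k\varepsilon+C\lambda^2k^2\,\mathbb E(Ph)^2+C\lambda^4k^2\mathcal M .$$
Finally, $k\,\mathbb E(Ph)^2=\mathbb E\operatorname{Var}_{w^+}R\le eV\le e\varepsilon$. This proves the bound (7) for $\lambda kT_2$.

*Step 4: the quantity $\mathcal M$.* Let $\mathbb E_0$ denote expectation when $F$ is drawn from $w^{\otimes k}$, independently of $Z_{n+1}$. Then $\mathbb E[\,\cdot\,]=\mathbb E_0[r(Z_{n+1})\,\cdot\,]$. Define $v_0$ as $v$, with $p$ in place of $p^+$. By (4) and (5), $v\le Cv_0$ and $r\le C(1+v_0)$. Integrate over $Z_{n+1}$ and use $P_Sv_0\cdot P_Sv_0^2\le P_Sv_0^3$. For independent test points $Z,Z'$ we find
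$$\mathcal M\le C\sum_{l=2,3}\mathbb E_0\big[\mathbf 1_S(Z)\big(v_0^l(Z)+v_0^l(Z')\big)\big].$$

Given the sample, $k\hat p(z)$ is binomial with parameters $k$ and $p(z)$. So the conditional mean of $\cosh(12\sqrt k(p-\hat p))$ is at most $(1+Cpq/k)^k\le1+C'pq$. It follows that $v_0^l(z)$ has conditional mean at most $Cpq(z)$ for $1\le l\le6$.

Dropping the indicator gives $\mathcal M\le CD$. The conditional Cauchy–Schwarz inequality gives $\mathcal M\le C\,\mathbb E[s\sqrt{\beta(p)}]$. Dividing (7) by $\lambda k$ completes the proof. ∎

Applied to the pairs $(-1,j)$ and $(j,k)$, Lemma 1 yields
$$|d_{k,j}|\le C\lambda\varepsilon+C\lambda^3kD.\tag{9}$$
We need a better bound near a given $\theta\in[a,1-a]$. Fix an integer $1\le K\le\lambda^{-2}$ and put
$$A=\sup_{t\ge K^{-1/2}}\frac{\nu([\theta-t,\theta+t])}t,\qquad e_k(j)=\lambda\varepsilon+\lambda^3(A+D)\big(\sqrt k+|j-\theta k|\big).$$
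Integration over level sets shows that, for $k\le K$ and $x\ge0$,
$$\int\exp\big(-ck(|t-\theta|-x)_+^2\big)\,\nu(dt)\le CA(k^{-1/2}+x).\tag{10}$$

**Lemma 2.** *For $1\le k\le K$ and $0\le j<k$, we have $|d_{k,j}|\le Ce_k(j)$.*

*Proof.* We first show that
$$d_{k,j}-d_{k,i}\le C(e_k(i)+e_k(j)),\qquad -1\le i<j\le k.\tag{11}$$
Let $x=\max(|i/k-\theta|,|j/k-\theta|)$. If $x>a/2$ or $k<8/a$, then (11) follows from (9). Otherwise $b_{k,l}(t)\le Ct^2(1-t)^2b_{k-4,l-2}(t)$ for $i<l\le j$, and Hoeffding's inequality gives
$$\beta(t)\le Ct^2(1-t)^2\exp\big(-ck(|t-\theta|-x)_+^2\big).$$
Now (11) follows from Lemma 1 and (10).

Let $\Lambda$ be the maximum of $|d_{k,j}|/e_k(j)$ over all $k\le K$ and all $j$. Note that $e_k(i)\le e_k(j)(1+|i-j|/\sqrt k)$. Fix a large integer $H$ and put $T=H^{3/2}\sqrt k$. If $k<H$ or $j<T+H$, then (11) with $i=-1$ gives $d_{k,j}\le C_He_k(j)$.

Otherwise let $k'=\lfloor k/H\rfloor$. The function $k'b_{k'-1,i}$ is a beta density, and it is the average of its posteriors after $k-k'$ Bernoulli trials. Thus
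$$k'd_{k',i}=k\,\mathbb E\,d_{k,J},$$
where $J-i$ is beta-binomial, $\mathbb EJ+1=(i+1)(k+1)/(k'+1)$ and $\operatorname{Var}J\le Hk$.

Since $(k+1)/(k'+1)\le H$, we can choose $0\le i<k'$ with $j-T-H\le\mathbb EJ\le j-T$. Then $|i-\theta k'|\le|j-\theta k|+C\sqrt{Hk}$, so $e_{k'}(i)\le C\sqrt H\,e_k(j)$. Write
$$d_{k,j}=\frac{k'}kd_{k',i}+\mathbb E\big[(d_{k,j}-d_{k,J})\mathbf 1\{J\le j\}\big]+\mathbb E\big[(d_{k,j}-d_{k,J})\mathbf 1\{J>j\}\big].$$
The first term is at most $CH^{-1/2}\Lambda e_k(j)$. By (11), the second is at most $C_He_k(j)$. By Chebyshev's inequality, the third is at most
$$\Lambda e_k(j)\,\mathbb E\Big[\Big(2+\frac{J-j}{\sqrt k}\Big)\mathbf 1\{J>j\}\Big]\le\Lambda e_k(j)\Big(\frac{2Hk}{T^2}+\frac{Hk}{T\sqrt k}\Big)\le\frac{3\Lambda e_k(j)}{\sqrt H}.$$

The same bounds hold for $-d_{k,j}$: place $\mathbb EJ$ to the right of $j$ and use $d_{k,k}=0$. Hence $\Lambda\le C_H+CH^{-1/2}\Lambda$, and it remains to take $H$ large. ∎

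**Lemma 3.** *For $\Psi\in C^2[0,1]$,*
$$\Big|\frac{\Gamma(\Psi)}\lambda+\int\Psi'd\nu\Big|\le C\|\Psi'\|_\infty(\lambda D+\varepsilon)+C\lambda\int\sup_{|u-t|\le\lambda}|\Psi''(u)|\,\nu(dt).$$

*Proof.* $\Gamma(\Psi)$ is the expectation of $s\,(\Psi(p^+)-\Psi(p))$ at $Z_{n+1}$ minus its expectation at an independent point $Z$. By (4), $|p^+-p|\le2\lambda pq$ and
$$p^+(z)-p(z)=-\lambda\operatorname{Cov}_w(\ell(z),\ell(Z_{n+1}))+O(\lambda^2pq(z)).$$
Apply Taylor's formula to both expectations. At $Z_{n+1}$ the main term is $-\lambda\int\Psi'd\nu$. At $Z$, after integration over $Z_{n+1}$, the main term is $-\lambda\,\mathbb E[s\Psi'(p)\operatorname{Cov}_w(\ell(Z),R)]$. Its modulus is at most $\lambda\|\Psi'\|_\infty\sqrt{DV}$, and $\sqrt{DV}\le\lambda D+\varepsilon$. The remainders are bounded as stated. ∎

**Proof of Theorem 1.** We first assume $\varepsilon\ge(1+I)/(\lambda^2n)+V/\lambda$. Let
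$$K=\big\lfloor\min\{c_1/\lambda^2,(D_s/\varepsilon)^2\}\big\rfloor,$$
where $c_1=c_1(a)\le1$ is chosen below. The left-hand sides of (2) and (3) are always at most $CD_s$. If $K<64/a^2$, then either $\lambda\ge c$ or $D_s\le C\varepsilon$. In both cases $D_s\le C\mathcal E_s$, and there is nothing to prove. So we assume $K\ge64/a^2$. Then $\lambda\le1$ and
$$\mathcal E:=D_s/\sqrt K+\varepsilon\log K+\lambda D\le C\mathcal E_s .$$

Let $\mathcal B_k\Psi=\sum_j\Psi(j/k)b_{k,j}$ be the Bernstein polynomial of $\Psi$. Aramă's formula [2], which follows by writing $\mathcal B_k\Psi$ in the basis of degree $k+1$, states that
$$\mathcal B_k\Psi-\mathcal B_{k+1}\Psi=\frac1{k(k+1)}\sum_{j=0}^{k-1}\Psi\Big[\frac jk,\frac{j+1}{k+1},\frac{j+1}k\Big]U_{k,j}.\tag{12}$$
The bracket is a second divided difference. If $\Psi(0)=\Psi(1)=0$, then $\mathcal B_1\Psi=0$.

*Proof of (2).* Let $\tau=l/K\in[a/2,1-a/2]$ with $l$ an integer, and let $\Psi_\tau(t)=\min(t,\tau)-\tau t$. In (12) only $j=\lfloor k\tau\rfloor$ contributes, with a divided difference of modulus at most $k$. Summing over $k<K$ and using Lemma 2, we get
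$$|\Gamma(\mathcal B_K\Psi_\tau)|\le C\lambda\varepsilon\log K+C\lambda^3(A+D)\big(\sqrt K+K|\tau-\theta|\big).$$

We have $(\mathcal B_K\Psi_\tau)'=\phi_\tau-\tau$, where $\phi_\tau=\sum_{j<l}b_{K-1,j}$. By Stirling's formula and Pinsker's inequality,
$$|\phi_\tau'(t)|=(K-1)b_{K-2,l-1}(t)\le C\sqrt Ke^{-cK(t-\tau)^2}.$$
Since $\lambda\sqrt K\le1$, Lemma 3 and (10) give
$$\Big|\int\phi_\tau\,d\nu-\tau D_s\Big|\le C\varepsilon\log K+C\lambda(A+D)\big(1+\sqrt K|\tau-\theta|\big),\tag{13}$$
with $C$ independent of $c_1$.

This inequality bounds $A$ itself. For $K^{-1/2}\le t\le a/8$, choose multiples $\tau_\pm$ of $1/K$ with $3t\le\pm(\tau_\pm-\theta)\le4t$. The function $\phi_{\tau_+}-\phi_{\tau_-}$ is nonnegative. By Chebyshev's inequality it is at least $3/4$ on $[\theta-t,\theta+t]$, so (13) bounds the mass of this interval. For $t>a/8$ we bound the mass by $D_s$. Altogether,
$$A\le CD_s+C\sqrt K\,\varepsilon\log K+C\lambda\sqrt K(A+D).$$
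Choose $c_1$ so that $C\sqrt{c_1}\le1/2$. Since $A$ is finite, we obtain $A/\sqrt K\le C\mathcal E$.

Now take $|\tau-\theta|\le1/K$. By Hoeffding's inequality, $\phi_\tau(t)$ differs from each of $\mathbf 1\{t\le\theta\}$ and $\mathbf 1\{t<\theta\}$ by at most $Ce^{-cK(t-\theta)^2}$. Both forms of (2) follow from (10) and (13).

*Proof of (3).* Let $\chi(t)=2-1/(1-t)$ on $[0,1/2]$ and $\chi(t)=1/t-2$ on $[1/2,1]$. This function has a Lipschitz derivative and integral zero, and
$$\mathbb E\big[s\,(\mathbf 1\{p\ge1/2\}-p)\big]=\int\chi\,d\nu-4\big(\nu([0,1/2))-D_s/2\big).$$

Let $\Psi(t)=\int_0^t\chi$ and $L=\lceil\sqrt K\rceil$. The second divided differences of $\Psi$ are bounded, so (9) and (12) give
$$|\Gamma(\mathcal B_L\Psi)|\le C\lambda\varepsilon\log L+C\lambda^3LD.$$
Moreover $(\mathcal B_L\Psi)'(t)=\mathbb E\,\chi((B+U)/L)$, where $B$ is binomial with parameters $L-1$ and $t$, and $U$ is an independent uniform variable on $[0,1]$. A second-order expansion gives $\|(\mathcal B_L\Psi)'-\chi\|_\infty\le C/L$. Also $\|(\mathcal B_L\Psi)''\|_\infty\le C$.

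Lemma 3 now yields $|\int\chi\,d\nu|\le C\mathcal E$. With (2), this proves (3) for $\theta=1/2$. For other thresholds, and for strict inequality, integrate $1/(t(1-t))$ against $\nu$ between $\theta$ and $1/2$. Integration by parts and (2) allow us to replace $\nu(dt)$ by $D_s\,dt$, with an error at most $C\mathcal E_s$.

*Uniform priors.* Let $\varepsilon=\log M/(\lambda^2n)$. If $\lambda>1$ or $\varepsilon>1$, then $D_s\le C\mathcal E_s$ and the bounds are trivial. Otherwise note that $I\le\log M$ and
$$R(f)-\min_{\mathcal F}R\le2\max_{\mathcal F}|R_n-R|+\frac{\log(1/w_f)}{\lambda n}.$$
Hoeffding's inequality and $\sum_fw_f\log^2(1/w_f)\le C\log^2M$ give $V\le C(1+\varepsilon)\log M/n$. So the general case applies with $C\varepsilon$ in place of $\varepsilon$, which changes $\mathcal E_s$ by at most a constant factor. ∎

**Proof of Corollary 1.** Take $s=1$, so that $\mathcal E_s=o(D)$. Given disagreement, $p(Z)$ has law $\nu/D$, and the first claim follows from (2). By (3), for either sign,
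$$\mathbb P\big(t_1<\pm Y\tilde f_n(X)\le t_2\big)=D\Big(\log\frac{1+t_2}{1-t_2}-\log\frac{1+t_1}{1-t_1}\Big)+o(D).$$
This gives the second claim. ∎

From now on, $N=\log M$ and $\Delta_*=(N/n)^{\kappa/(2\kappa-1)}$.

**Proof of Theorem 2.** We first treat a draw from $w$ by the usual localization argument (cf. [13, 14]). Put $x_f=R(f)-R^*$ and $\hat x_f=R_n(f)-R_n(f^*)$. By MA($\kappa$), Bernstein's inequality and a union bound, there is a random variable $\xi$ with $\mathbb E\xi^2\le C$ such that
$$|\hat x_f-x_f|\le\xi\Big(\sqrt{x_f^{1/\kappa}N/n}+N/n\Big)\quad\text{for all }f\in\mathcal F.$$
By subadditivity of $x\mapsto x^{1/(2\kappa)}$ and Young's inequality, the right-hand side is at most $(x_f-\Delta)/2+\Theta$, where $\Theta=C(1+\xi^2)\gamma(\Delta)$.

As in [13, Proposition 1], $\sum_fw_f\hat x_f\le\min_f\hat x_f+N/(\lambda n)$. It follows that
$$0\le G-R^*-\Delta\le C\gamma(\Delta)+\frac{2N}{\lambda n}.\tag{14}$$
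The same deviation bound at sample size $n+1$ gives $\mathbb E\min_{\mathcal F}R_{n+1}\ge R^*+\Delta-C\gamma(\Delta)$. By Proposition 1,
$$\bar\lambda D\le C\gamma(\Delta)+\frac{2N}{\lambda n}.\tag{15}$$

Now choose
$$s(x,y)=\mathbf 1\{y=f^*(x)\}\,\frac{|2\eta(x)-1|}{\max(\eta(x),1-\eta(x))}\in[0,1].$$
Then $P(s\ell_f)=R(f)-R^*$ for every rule $f$. Hence $D_s\le\mathbb E[sp]=G-R^*$, and
$$\mathbb E[s\mathbf 1\{p>1/2\}]\le\mathbb ER(\hat f_n)-R^*\le\mathbb E[s\mathbf 1\{p\ge1/2\}].$$
Theorem 1 with $\theta=1/2$ gives $|\mathbb ER(\hat f_n)-G|\le C\mathcal E_s$. Finally,
$$\varepsilon\log(1+D_s/\varepsilon)\le\varepsilon\log(1+\Delta/\varepsilon)+(G-R^*-\Delta),$$
and we conclude by (14) and (15). ∎

**Proof of Theorem 3.** It suffices to give one example for each term. In all of them $f^*\equiv-1$. Unused mass is placed at a point where $Y=-1$ and every rule is right. A noiseless distribution satisfies MA($\kappa$) with $c_0=2$. When $\mathcal F$ is a product over disjoint blocks of points, the weights factorize over the blocks.

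*The term $\min(\Delta_0,\varepsilon)$.* Let $Y=-1$ almost surely. Take $m=\lfloor\log_3M\rfloor$ blocks of three points, each point of mass
$$u=\min\{\Delta_0/(3m),\,1/(25\lambda^2n)\}.$$
The list consists of the $3^m$ rules that are right at exactly one point of each block. Thus $\Delta=2mu\le\Delta_0$.

If the points of a block are observed $n_1,n_2,n_3$ times, the weights of the right answer at these points are proportional to $e^{\lambda n_1},e^{\lambda n_2},e^{\lambda n_3}$ and sum to $1$. So the vote is right at no more than one of them. It is right at none if $\lambda\max_{i,j}|n_i-n_j|<\log2$. Since $\mathbb E(n_i-n_j)^2=2nu$ for $i\ne j$, this event has probability at least $1/2$. The regret is at least $mu/2$.

*The term $\min(1,N/(\lambda n))$.* Again let $Y=-1$. Take $f^*$ and $M-1$ copies of a rule that errs at a single point, of mass $u=\min\{1,\log(M-1)/(2\lambda n)\}$. By Markov's inequality, this point is observed fewer than $\log(M-1)/\lambda$ times with probability at least $1/2$. The vote then errs there.

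*The term $\gamma(\Delta_0)$.* Put $t=\max(\Delta_0,\Delta_*)$ and
$$m=\lfloor\log_2M\rfloor,\qquad u=\frac{t^{1/\kappa}}{2m},\qquad h=t^{1-1/\kappa},\qquad \delta=\frac12\sqrt{\frac N{nt^{1/\kappa}}}\le\frac h2 .$$
Take $m$ blocks $\{x_i,x_i'\}$ of points of mass $u$, with $1-2\eta(x_i)=h$ and $1-2\eta(x_i')=h-\delta$. Differing from $f^*$ on block points of total mass $x$ costs at least $xh/2\ge x^\kappa/2$. So MA($\kappa$) holds with $c_0=6$.

In each block a rule has two options. The first differs from $f^*$ only at $x_i$. The second differs from $f^*$ only at $x_i'$ if $\Delta_0\ge\Delta_*$, and nowhere if $\Delta_0<\Delta_*$. In both cases $\Delta\le\Delta_0$, and the first option costs at least $u\delta$ more than the second.

The number of errors of the first option minus that of the second is a sum $\Sigma$ of $n$ independent variables with values in $\{0,\pm1\}$. They equal $\pm1$ with probabilities $u(1\pm\delta/2)$ in the first case and $u(1\pm h)/2$ in the second. The Hellinger affinity between this law and its mirror image is at least $1-\min(1/2,1/n)$. For the $n$-fold products it is therefore at least $1/4$. Le Cam's inequality gives
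$$2\,\mathbb P(\Sigma\le0)\ge\mathbb P(\Sigma\le0)+\mathbb P(-\Sigma>0)\ge1/32 .$$
If $\Sigma\le0$, the vote differs from $f^*$ at $x_i$. Otherwise it follows the second option. The regret is at least $mu\delta/64\ge c\,\gamma(\Delta_0)$. ∎

**Proof of Corollary 2.** We have
$$\varepsilon=\Delta_*(\lambda_*/\lambda)^2,\qquad \gamma(\Delta)=\Delta^{1/(2\kappa)}\Delta_*^{1-1/(2\kappa)}+\Delta_* .$$
Suppose that $\varepsilon\le C\Delta_*$. Then $N/(\lambda n)\le\varepsilon+N/n\le C\Delta_*$. The inequality $\log(1+x)\le2\kappa x^{1/(2\kappa)}$ gives $\varepsilon\log(1+\Delta/\varepsilon)\le C\gamma(\Delta)$. So the first statement follows from Theorem 2.

Conversely, suppose that $\varepsilon/\Delta_*\to\infty$ along a subsequence, and put $\Delta_0=\min(\varepsilon,1)$. Since $\Delta_*\to0$, we have $\gamma(\Delta_0)=o(\Delta_0)$. Theorem 3 gives a problem with $\Delta\le\Delta_0$ and regret at least $c\Delta_0$, so the first statement fails. ∎

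**Proof of Proposition 2.** Let $Y=-1$, and let $x_1,x_2,x_3$ have masses $1/4,1/4,1/2$. The three rules err on $\{x_1\}$, $\{x_2\}$ and $\{x_1,x_2\}$.

The points $x_1$ and $x_2$ are observed equally often with probability $\binom{2n}n4^{-n}\ge1/(2\sqrt n)$. On this event the first two rules have equal weights, and the third tips the vote to the wrong side at both points. An ERM can select the third rule only if $x_1$ or $x_2$ is never observed. ∎
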